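# Certifying Meta-ANOVA: Screening interactions under correlated features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screening rule for interactions is useful when small scores for what it discards imply a small error for what it keeps. Meta-ANOVA scores mixed partial derivatives and discards, without examining them, all strict supersets of a low-scoring set. We ask for which outcomes of this search the computed scores bound the error, however strongly the features are correlated. The answer depends on the topology of the surviving family. We prove that mean squared mixed derivatives of order at most one more than its Leray number bound the error uniformly over log-concave feature distributions. This order is optimal for all families of order at most three and all Cohen–Macaulay families. When only pairs are pruned, the computed scores suffice if and only if the surviving graph is chordal. When pruning occurs at two different orders, they never suffice. Up to duplicating features and adding one more, the same classification holds for the variance score of Meta-ANOVA. For an explicit cubic in six features with correlations 0.82, Meta-ANOVA with its default threshold explains none of the variance.

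## 1 Introduction

A common way to interpret a prediction model $f$ is to approximate it by a functional ANOVA model,

$$f(\mathbf x)\approx\sum_{\mathbf j\in\Delta}g_{\mathbf j}(\mathbf x_{\mathbf j}),$$

where $\Delta$ is a small family of subsets of the $p$ features. Choi et al. [1] proposed Meta-ANOVA to find such a family. It scores a set $\mathbf j$ through the mixed derivative $D_{\mathbf j}f$. As in the Apriori algorithm [2], it examines a set only if all of its proper subsets have passed.

The justification for this shortcut is that a derivative which vanishes identically has vanishing derivatives. In practice a score is small rather than zero, and it is measured on correlated data. A derivative can be small on such data while its own derivatives are large, so something may hide among the sets that were never examined.

In this paper, we ask when that can happen. More precisely, for which surviving families do the discarded scores bound the error by a constant that does not depend on the correlations? Our contributions are the following.

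- We prove a correlation-free error bound for every family $\Delta$. It uses derivatives of order at most $\ell+1$, where $\ell$ is the Leray number of $\Delta$. We prove that this order is optimal for large classes of families.
- We classify the cases in which Apriori pruning alone is enough. The classification is complete for pairwise pruning, for pruning at several orders, and for all maximum orders used in [1].
- For chordal graphs, we show that the worst-case constant has order exactly $p^2$. For independent Gaussian features it is $1$.
- We transfer the classification to the score of [1], and give an exactly solvable example in which Meta-ANOVA fails completely.

Section 2 reviews earlier work. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related works

### 2.1 Interaction screening

For independent features, Roustant et al. [3] bound the total variance of the interactions containing $\mathbf j$ by a multiple of $\mathbb E(D_{\mathbf j}f)^2$. Summing their bounds justifies Apriori pruning for every family. Choi et al. [1] characterize the exact vanishing of their score and prove consistency of its estimator. They do not bound the error caused by a positive threshold.

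Functional ANOVA for dependent features is developed in [4, 5, 6], under conditions or with constants that depend on the distance from independence. Kuskova et al. [7] compute how correlation lets pairwise terms absorb a three-way term. Our concern is the opposite effect: a term that cannot be absorbed may still be invisible to the scores.

### 2.2 Hierarchical models and monomial ideals

Bruynooghe and Wynn [8] identify hierarchical models on $\mathbb R^p$ with square-free monomial ideals through exactly vanishing mixed derivatives. Our results are a quantitative counterpart. The invariants that appear are classical [9, 10]. In particular, Fröberg [11] showed that a square-free quadratic monomial ideal has a linear resolution exactly when the associated graph is chordal. The closest algebraic precedent for our lower bounds is the characterization of 2-regular reduced schemes by their linear sections [12].

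For approximation by polynomials, derivative bounds that are uniform over convex domains are due to Dekel and Leviatan [13]. Our upper bound combines the weighted $L^2$ estimate for the exterior derivative [14] with the staircase argument for double complexes [15]. Our lower bounds use a vertex summation formula of the kind found in [16]. They also use signed tables with prescribed margins, as in work on contextuality [17].

## 3 Proposed certificates

We define certificates in Section 3.1 and determine the order of derivatives they need in Section 3.2. Section 3.3 treats Apriori pruning, and Section 3.4 treats the score of [1]. All scores are population quantities.

### 3.1 Scores and certificates

A *hierarchy* is a family $\Delta$ of subsets of $[p]$ that contains $\emptyset$ and is closed under taking subsets. We assume $[p]\notin\Delta$. Its *border* $\mathcal B(\Delta)$ consists of the minimal sets outside $\Delta$, and $\Delta^+=\Delta\cup\mathcal B(\Delta)$. In an Apriori search, $\Delta$ consists of the candidates that pass and $\mathcal B(\Delta)$ of those that fail. Candidates of the maximum order count as failing.

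For $\mathbf X\sim P$, define

$$\operatorname{Err}_P(f,\Delta)=\inf\ \mathbb E\Big(f(\mathbf X)-\sum_{\mathbf j\in\Delta}g_{\mathbf j}(\mathbf X_{\mathbf j})\Big)^2,\qquad \nu(\mathbf j)=\mathbb E\big(D_{\mathbf j}f(\mathbf X)\big)^2,$$

where the infimum is over square-integrable components.

We consider densities $e^{-V}$ on open convex sets $\Omega\subset\mathbb R^p$, in two classes:

- $\mathcal P_1$: the function $V-|\mathbf x|^2/2$ is convex. This includes all nondegenerate Gaussians with covariance at most the identity.
- $\mathcal P_2$: the function $V$ is convex and $\Omega\subset[0,1]^p$.

Both classes allow features arbitrarily close to collinear. We assume $f\in C^p(\Omega)$ and $D_{\mathbf j}f\in L^2(P)$ for all $\mathbf j\subset[p]$.

**Definition 3.1.** A family $\mathcal T$ *certifies* $\Delta$ if there is $C<\infty$ such that, for all $P\in\mathcal P_1\cup\mathcal P_2$ and all $f$,

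$$\operatorname{Err}_P(f,\Delta)\le C\sum_{\mathbf j\in\mathcal T}\nu(\mathbf j).$$

It is *blind* on $\Delta$ if, for every $\varepsilon>0$, there are a polynomial $f$ and uniform distributions $P_\delta$ on convex bodies in $[0,1]^p$ such that, as $\delta\to0$,

$$\mathbb Ef^2\to1,\qquad \nu(\mathbf j)\to0\ \ (\mathbf j\in\mathcal T),\qquad \liminf\operatorname{Err}_{P_\delta}(f,\Delta)\ge1-\varepsilon .$$

The polynomial does not depend on $\delta$. Blindness therefore also rules out nonlinear bounds and bounds that depend on the smoothness of $f$.

### 3.2 Depth of a certificate

A *minor* of $\Delta$ is a family $\{\mathbf j\subset W:\mathbf j\cup F\in\Delta\}$, where $F\in\Delta$ and $W\subset F^c$. It is a *restriction* if $F=\emptyset$, and a *link* if $W=F^c$.

The *Leray number* $\ell=\ell(\Delta)$ is the largest $k$ for which some minor has nonzero reduced homology $\tilde H_{k-1}$ over $\mathbb R$. Restrictions alone, or links alone, give the same number [10]. Define $\ell_*\le\ell$ in the same way, using only minors whose sets have at most $k$ elements.

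Apriori examines a set when *all* of its subsets with one element fewer survive. We replace "all" by "some":

$$\mathcal T_m(\Delta)=\{\mathbf j\notin\Delta:\ |\mathbf j|\le m,\ \ \mathbf j\setminus\{i\}\in\Delta\text{ for some }i\in\mathbf j\}.$$

The following two theorems are proved in Sections A.1 and A.2.

**Theorem 3.2.** *For every hierarchy $\Delta$, the family $\mathcal T_{\ell+1}(\Delta)$ certifies $\Delta$.*

**Theorem 3.3.** *If $\ell_*\ge1$, the family of all $\mathbf j\notin\Delta$ with $|\mathbf j|\le\ell_*$ is blind on $\Delta$.*

When $\ell_*=\ell$, the required order of derivatives is thus exactly $\ell+1$. At lower orders the scores can tend to zero while the surrogate explains almost nothing.

**Remark 3.4.** A border set of size $r$ restricts to the boundary of a simplex, so $r\le\ell_*+1$. Moreover, $\ell_*=\ell$ in each of the following cases.

1. $\ell\le2$. If $\ell=1$, two nonadjacent vertices form the required minor. If $\ell=2$, either a border set has size three, or $\Delta$ consists of the cliques of a graph. In the second case the graph is not chordal [11], so it has an induced cycle of length at least four.
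2. All sets in $\Delta$ have at most three elements. Then either $\ell\le2$, or $\ell=3$ and the size condition is automatic.
3. $\Delta$ is Cohen–Macaulay over $\mathbb R$, for example shellable or a triangulated sphere. Its links then have homology only in their top dimension.

### 3.3 Certificates from Apriori pruning

Call $\Delta$ *linear* if every border set has exactly $\ell+1$ elements. Equivalently, its Stanley–Reisner ideal has a linear resolution [9]. The next theorem is proved in Section A.3.

**Theorem 3.5.**

*(a) If $\Delta$ is linear, then $\mathcal B(\Delta)$ certifies $\Delta$.*

*(b) If the border sets do not all have the same size, or if they all have size at most $\ell_*$, then $\mathcal B(\Delta)$ is blind on $\Delta$.*

Whenever $\ell_*=\ell$, Apriori pruning therefore gives a certificate if and only if $\Delta$ is linear. The experiments of [1] use maximum order at most four, so the passing sets have at most three elements. By Remark 3.4, the classification is complete in that range.

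For pairs it is also complete, and we can determine the order of the constant. The proof is in Section A.4.

**Theorem 3.6.** *Let $\Delta$ consist of the cliques of a non-complete graph $G$ on $[p]$. If $G$ is not chordal, its non-edges are blind on $\Delta$. If $G$ is chordal, they certify $\Delta$, and for every $P\in\mathcal P_1$,*

$$\operatorname{Err}_P(f,\Delta)\le2(p-1)^2\sum_{\{i,j\}\notin G}\nu(\{i,j\}).$$

*If $G$ is a path and $9\mid p$, no constant below $p^2/243$ is valid, even for Gaussian features and cubic $f$.*

For independent standard Gaussian features, the Hermite expansion gives the constant $1$ for every graph. Both the chordality condition and the factor $p^2$ are thus effects of dependence.

### 3.4 The importance score of Meta-ANOVA

Meta-ANOVA differs from the scheme above in two ways. It fits the larger family $\Delta^+$, and it uses the score

$$I(\mathbf j)=\mathbb E_{\mathbf X_{\mathbf j}\sim P_{\mathbf j}}\Big[\operatorname{Var}_{\mathbf X_{\mathbf j^c}\sim P_{\mathbf j^c}}D_{\mathbf j}f(\mathbf X_{\mathbf j},\mathbf X_{\mathbf j^c})\Big].$$

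This score evaluates $f$ away from the data, so one might hope that it detects what $\nu$ misses. In general it does not.

Form $\tilde\Delta$ by replacing each feature with three copies and adding one extra feature. A set belongs to $\tilde\Delta$ if the originals of the copies it contains form a member of $\Delta$. The border sizes are unchanged. Each restriction of $\tilde\Delta$ is a cone or is homotopy equivalent to a restriction of $\Delta$. Hence $\tilde\Delta$ is linear exactly when $\Delta$ is.

**Theorem 3.7.**

*(a) Let $\Delta$ be linear with border sets of size $r$, and let $P\in\mathcal P_2$. Let $f\in C^{p+1}([0,1]^p)$ have all partial derivatives of orders $r$ and $r+1$ bounded by $B>0$. Then*

$$\operatorname{Err}_P(f,\Delta^+)\le C_\Delta B^2\sum_{\mathbf j\in\mathcal B(\Delta)}\big(I(\mathbf j)/B^2\big)^{1/(r+2)} .$$

*(b) Under either hypothesis of Theorem 3.5(b), $\mathcal B(\tilde\Delta)$ is blind on $\tilde\Delta^+$, with $I$ in place of $\nu$.*

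The proof is in Section A.5. The smoothness in (a) is also assumed in [1]. In (b), once the border scores fall below their thresholds, Meta-ANOVA fits a subfamily of $\tilde\Delta^+$. The outcomes of its other tests cannot reduce the error.

### 3.5 Remarks about computational complexity

Theorem 3.2 applies to any fitted hierarchy, including $\Delta^+$. It needs at most $p$ scores for each surviving set of size at most $\ell$. Any upper bound on $\ell$ may be used, such as the largest size of a surviving set.

Pairwise screening has a repair that needs no new scores: add edges until the surviving graph is chordal, and fit its cliques. Theorems 3.6 and 3.7(a) then apply to the scores already computed.

## 4 Examples

### 4.1 A cubic that Meta-ANOVA misses

With indices modulo $6$, let

$$f(\mathbf x)=\frac12\Big(\sum_{i=1}^6x_{i-1}x_ix_{i+1}-x_1x_3x_5-x_2x_4x_6\Big).$$

Let the three blocks $(X_i,X_{i+3})$ be independent. Within each block the features are centered, with unit variances and correlation $\rho$. Since $f$ is multilinear, the finite differences of [1] are exact for every bandwidth. Table 1 gives the pair scores.

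*Table 1: Pair scores of the cubic.*

| $\mathbf j$ | $D_{\mathbf j}f$ | $I(\mathbf j)$ |
|---|---|---|
| $\{i,i+1\}$ | $(x_{i-1}+x_{i+2})/2$ | $(1+\rho)/2$ |
| $\{i-1,i+1\}$ | $(x_i-x_{i+3})/2$ | $(1-\rho)/2$ |
| $\{i,i+3\}$ | $0$ | $0$ |

By symmetry, all six features have the same positive score and pass. The default threshold of [1] is one tenth of the largest score. For $\rho\ge9/11\approx0.82$, only the pairs $\{i,i+1\}$ pass. They form a hexagon, so no triple becomes a candidate.

Every remaining component involves at most two blocks, while $f$ is linear in each of the three. Thus $f$ is orthogonal to the entire fitted model, and the best surrogate is $0$. The error is $\mathbb Ef^2=2(1+\rho^3)$, whereas the discarded scores sum to $3(1-\rho)$.

At $\rho=1$ the discarded scores vanish exactly. In particular, Theorem 3.1 of [1] needs an assumption on the support of $P$.

### 4.2 Depth for standard hierarchies

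Table 2 lists consequences of Theorems 3.2, 3.3 and 3.5. In the last row only pairs are pruned, yet scoring every discarded set of size up to $p/2$ is still blind.

*Table 2: The least $m$ for which $\mathcal T_m(\Delta)$ certifies $\Delta$.*

| $\Delta$ | Border sizes | Least $m$ | Apriori |
|---|---|---|---|
| Cliques of a non-complete chordal graph | $2$ | $2$ | certifies |
| All sets of size at most $k<p$ | $k+1$ | $k+1$ | certifies |
| A cycle of length $p\ge4$ | $2$ | $3$ | blind |
| $\{\emptyset,\{1\},\{2\}\}$, with $p=3$ | $1,2$ | $2$ | blind |
| Sets containing none of $k\ge2$ disjoint pairs, with $p=2k$ | $2$ | $k+1$ | blind |

## 5 Conclusion

With correlated features, the reliability of Apriori pruning depends on the shape of the surviving family. Linear families, such as the cliques of a chordal graph, come with an error bound. Every other family can be certified by a further search whose depth is bounded by the Leray number plus one.

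We have not determined the optimal depth when $\ell_*<\ell$; it lies between $\ell_*+1$ and $\ell+1$. For Apriori pruning, the only undecided case is that all border sets have the same size $r\ge3$ and $\ell_*=r-1<\ell$. We also do not claim that the exponent in Theorem 3.7(a) is optimal.

## A Proofs

Throughout, $\|\cdot\|$ is the $L^2(P)$ norm, $z^\sigma=\prod_{i\in\sigma}z_i$, and $\sigma-i=\sigma\setminus\{i\}$.

### A.1 Proof of Theorem 3.2

Reweighting $P\in\mathcal P_2$ by $e^{-|\mathbf x|^2/2}$ gives a member of $\mathcal P_1$. This changes expectations of nonnegative functions by a factor of at most $e^{p/2}$. We may therefore assume $P\in\mathcal P_1$.

For $U\subset[p]$, let $\Lambda^q(U)$ be the space of forms $\omega=\sum_{\sigma\subset U,\,|\sigma|=q}\omega_\sigma\,dx_\sigma$. The coefficients are functions of all $p$ variables and lie in $L^2(P)$. Put $\|\omega\|^2=\sum_\sigma\|\omega_\sigma\|^2$. Let $d_U=\sum_{i\in U}dx_i\wedge D_i$, acting on distributions on $\Omega$.

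**Lemma A.1.** *Let $\omega\in\Lambda^q(U)$ and $d_U\omega\in\Lambda^{q+1}(U)$. Then $\omega=\zeta+\eta$ with $\|\eta\|^2\le\|d_U\omega\|^2/(q+1)$. If $q\ge1$, then $\zeta=d_U\alpha$ for some $\alpha\in\Lambda^{q-1}(U)$. If $q=0$, then $\zeta$ is a function of $\mathbf x_{U^c}$.*

*Proof.* We use the following case of [14, Theorem 3.1]. Let $\varphi$ be $C^2$ on a convex domain, with Hessian at least the identity, and let $k\ge1$. Then every closed $k$-form $\beta\in L^2(e^{-\varphi})$ equals $d\alpha$ for some $\alpha$ with $\|\alpha\|^2\le\|\beta\|^2/k$, in the norm of $L^2(e^{-\varphi})$. The same holds if $\varphi-|\mathbf x|^2/2$ is merely convex. To see this, mollify on an increasing sequence of relatively compact convex subdomains and take a weak limit.

Now let $\beta\in\Lambda^k(U)$ satisfy $d_U\beta=0$. For almost every $\mathbf x_{U^c}$, it is closed and square-integrable on the corresponding convex slice of $\Omega$. Let $d_U^*$ be the formal adjoint for Lebesgue measure. Applying the cited result on each slice, followed by Cauchy–Schwarz, gives

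$$\Big|\int\langle\beta,\psi\rangle\,d\mathbf x\Big|\le k^{-1/2}\,\|\beta\|\,\|e^Vd_U^*\psi\|$$

for every smooth compactly supported form $\psi$. The Riesz representation theorem yields $\alpha\in\Lambda^{k-1}(U)$ with $d_U\alpha=\beta$ and $\|\alpha\|^2\le\|\beta\|^2/k$.

Apply this to $\beta=d_U\omega$ to obtain $\eta$. Then $\zeta=\omega-\eta$ is $d_U$-closed. If $q\ge1$, apply it again to $\zeta$. If $q=0$, then $\zeta$ is constant on almost every slice. $\square$

**Step 1: a resolution of length $\ell$.** Take the minimal multigraded free resolution of the ideal $(z^{F^c}:F\in\Delta)$. By Hochster's formula [9, Corollary 1.40], all its generators have square-free degrees. The number of generators in homological degree $k$ and multidegree $U$ is $\dim\tilde H_{k-1}$ of the link of $U^c$ when $U^c\in\Delta$, and is zero otherwise.

Setting all variables equal to $1$ gives a complex $M_\ell\to\dots\to M_0$ of finite-dimensional spaces, with differential $\partial$. It has the following properties.

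- Each basis vector $b$ has a label $U_b$ with $U_b^c\in\Delta$.
- The vector $\partial b$ involves only those $b'$ with $U_{b'}\subset U_b$.
- If $U^c\in\Delta$, the span of the $b$ with $U_b\subset U$ is a resolution of $\mathbb R$, through the map $\epsilon:M_0\to\mathbb R$ that sends every basis vector to $1$.

The last property is exactness in multidegree $U$. Put $M_k=0$ for $k>\ell$.

For $\sigma\subset U$, let $M^{\sigma,U}$ be the span of the $b$ with $\sigma\subset U_b\subset U$. It is a quotient complex of $M^{\emptyset,U}$. We claim that it is exact if $\sigma\ne\emptyset$ and $\sigma\cup U^c\in\Delta$. For $i\in\sigma$, there is a short exact sequence

$$0\to M^{\sigma-i,\,U-i}\to M^{\sigma-i,\,U}\to M^{\sigma,U}\to0 .$$

If $|\sigma|=1$, the first two complexes both resolve $\mathbb R$ through $\epsilon$, so the inclusion is an isomorphism on homology. If $|\sigma|>1$, both are exact by induction. This proves the claim. Write $M^\sigma=M^{\sigma,[p]}$, and let $\pi_\sigma$ denote projection onto it.

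**Step 2: coefficients.** Define signs by $dx_i\wedge dx_{\sigma-i}=s(i,\sigma)\,dx_\sigma$. Let $c_\emptyset$ be a basis vector of $M_0$. For nonempty $\sigma\in\Delta$, choose inductively $c_\sigma\in M^\sigma_{|\sigma|}$ with

$$\partial c_\sigma=\sum_{i\in\sigma}s(i,\sigma)\,\pi_\sigma c_{\sigma-i}.\tag{1}$$

The right side is a cycle. For $|\sigma|=1$ it has degree zero, and for $|\sigma|>1$ the terms of its boundary cancel in pairs. Exactness of $M^\sigma$ therefore provides $c_\sigma$. Note that $c_\sigma=0$ when $|\sigma|>\ell$.

**Step 3: a double complex.** Let

$$\mathcal K_k^q=\bigoplus_{b\text{ a basis vector of }M_k}\Lambda^q(U_b)=\bigoplus_{|\sigma|=q}M_k^\sigma\otimes L^2(P)\,dx_\sigma .$$

Let $d$ act as $d_{U_b}$ in the first description. Let $\partial$ act on each $M^\sigma$ in the second. Then $\partial^2=0$, and $\partial$ is bounded with norm depending only on $\Delta$. Also $d\partial=\partial d$, because dropping the differentials outside a smaller label commutes with exterior differentiation.

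Put

$$\omega_k=\sum_{\sigma\in\Delta,\ |\sigma|=k}c_\sigma\otimes D_\sigma f\,dx_\sigma\ \in\ \mathcal K_k^k .$$

The coefficient of $D_\sigma f\,dx_\sigma$ in $d\omega_k$ is $\sum s(i,\sigma)\pi_\sigma c_{\sigma-i}$, summed over $i\in\sigma$ with $\sigma-i\in\Delta$. By (1),

$$d\omega_k=\partial\omega_{k+1}+r_k\qquad(0\le k\le\ell),$$

where $r_k$ collects the terms with $\sigma\notin\Delta$. Each such $\sigma$ lies in $\mathcal T_{\ell+1}$. Hence $\|r_k\|\le Ce$, where $e^2=\sum_{\mathbf j\in\mathcal T_{\ell+1}}\nu(\mathbf j)$. Here and below, $C$ depends only on $\Delta$.

**Step 4: descent.** For $k=\ell+1,\dots,1$, we construct $\alpha_k\in\mathcal K_k^{k-1}$ with $d\alpha_k\in\mathcal K_k^k$ and

$$\|\partial\omega_k-\partial d\alpha_k\|\le Ce.\tag{2}$$

Start with $\alpha_{\ell+1}=0$. Given $\alpha_{k+1}$, put $\omega_k'=\omega_k-\partial\alpha_{k+1}$. Then

$$d\omega_k'=r_k+\partial\omega_{k+1}-\partial d\alpha_{k+1}$$

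has norm at most $Ce$.

If $k\ge1$, Lemma A.1 gives $\omega_k'=d\alpha_k+\eta_k$ with $\|\eta_k\|\le Ce$. Applying $\partial$ gives $\partial\omega_k-\partial d\alpha_k=\partial\eta_k$, which proves (2).

If $k=0$, the lemma shows that the $b$-component of $\omega_0'$ is within $Ce$ of a function $g_b$ of $\mathbf x_{U_b^c}$. Since $\epsilon\partial=0$, these components sum to $\epsilon\omega_0=f$. Therefore $\|f-\sum_bg_b\|\le Ce$, and each $U_b^c$ lies in $\Delta$. $\square$

### A.2 Proof of Theorem 3.3

All our blindness results come from the following criterion.

**Lemma A.2.** *Let $\Gamma$ be a hierarchy, $\mathcal T$ a family of sets, and $A\subset\mathbb R^p$ a nonempty affine subspace. Suppose that:*

1. *no point of $A$ has its support in $\Gamma$;*
2. *on $A$, the constant $1$ is not a linear combination of the monomials $z^{\mathbf j}$, $\mathbf j\in\mathcal T$.*

*Then $\mathcal T$ is blind on $\Gamma$.*

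*Proof.* Translate the cube to $[-1/2,1/2]^p$. By condition 2, there are finitely many points $a_t\in A$ and real weights $\lambda_t$ with $\sum_t\lambda_t=1$ and $\sum_t\lambda_ta_t^{\mathbf j}=0$ for all $\mathbf j\in\mathcal T$.

Write $A=\xi+L^\perp$ with $\xi\in L$. For a univariate polynomial $\varphi$, put

$$f(\mathbf x)=\sum_t\lambda_t\,\varphi(a_t\cdot\mathbf x).$$

For $\mathbf u\in L$ we have $a_t\cdot\mathbf u=\xi\cdot\mathbf u$. Hence

$$f(\mathbf u)=\varphi(\xi\cdot\mathbf u),\qquad D_{\mathbf j}f(\mathbf u)=0\quad(\mathbf j\in\mathcal T).\tag{3}$$

Let $Z$ and $Z'$ be independent and uniform on the balls of radius $1/4$ in $L$ and $L^\perp$. Let $P_\delta$ be the law of $Z+\delta Z'$, for $0<\delta\le1$. By (3), the scores in $\mathcal T$ tend to zero.

For $F\in\Gamma$, condition 1 gives $\xi\notin L^\perp+\mathbb R^F$. So there is $v_F\in L$ that vanishes on $F$ and satisfies $\xi\cdot v_F=1$. For a smooth real $\chi$ compactly supported in the open ball of $L$, put

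$$\psi(\mathbf u)=\operatorname{Re}\Big[\prod_{F\in\Gamma}\frac{\nabla_{v_F}}{\mathrm iN}\Big]\big(\chi(\mathbf u)e^{\mathrm iN\xi\cdot\mathbf u}\big)=\chi(\mathbf u)\cos(N\xi\cdot\mathbf u)+O(1/N).$$

Given $Z'$, a function of $\mathbf X_F$ is constant along $v_F$. The function $\psi$ is the derivative along $v_F$ of a compactly supported function. Integration along these lines shows that $\psi(Z)$ is orthogonal to every square-integrable function of $\mathbf X_F$.

Choose $\chi$ close to $1$ in $L^2$, then $N$ large, and then $\varphi$ uniformly close to $\cos(N\,\cdot)$ on the range of $\xi\cdot Z$. Since $\mathbb E\cos^2(N\xi\cdot Z)\to1/2$, we can rescale $\varphi$ and $\psi$ so that

$$\|\varphi(\xi\cdot Z)\|=1,\qquad\|\varphi(\xi\cdot Z)-\psi(Z)\|\le\varepsilon/4 .$$

By orthogonality, $\operatorname{Err}_{P_\delta}(f,\Gamma)^{1/2}\ge\|\psi(Z)\|-\|f(\mathbf X)-\psi(Z)\|$. The lower limit of the right side is at least $1-\varepsilon/2$. $\square$

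*Proof of Theorem 3.3.* Let $k=\ell_*$. Choose a minor $K$, given by $F$ and $W$, that has no set larger than $k$ and has a nonzero cycle $(c_\sigma)$ on its $k$-element sets. Choose vectors $\theta_i\in\mathbb R^k$, $i\in W$, any $k$ of which are linearly independent. Put $\Theta z=\sum_{i\in W}z_i\theta_i$.

For $\eta\in\mathbb R^k$, let $w_\sigma$ be the solution of $\Theta w=\eta$ supported on $\sigma$. For a homogeneous polynomial $q$ on $\mathbb R^W$, define

$$\lambda(q)=\sum_\sigma\frac{c_\sigma\,q(w_\sigma)}{\det(\theta_\sigma)\prod_{i\in\sigma}w_{\sigma,i}} .$$

This is a rational function of $\eta$, homogeneous of degree $\deg q-k$. Its only possible poles are simple. They lie on the distinct hyperplanes spanned by $\theta_\tau$, $|\tau|=k-1$.

For the oriented set $\sigma=(\tau,v)$, Cramer's rule gives $\det(\theta_\sigma)\,w_{\sigma,v}=\det(\theta_\tau,\eta)$. On the hyperplane of $\tau$, the point $w_\sigma$ does not depend on $v$. The residue there is thus a multiple of $\sum_vc_{(\tau,v)}$, which is zero because $c$ is a cycle. Hence $\lambda(q)$ is a polynomial in $\eta$, and it vanishes when $\deg q<k$.

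Fix $\eta$ outside these hyperplanes. On forms of degree $k$, the functional $\lambda$ has three properties.

- It kills multiples of the coordinates $\Theta_1,\dots,\Theta_k$, since $\Theta w_\sigma=\eta$ and $\lambda$ kills degree $k-1$.
- It kills multiples of $z^{\mathbf j}$ for $\mathbf j\notin K$, since each $w_\sigma$ is supported on a member of $K$.
- It is nonzero, since $\lambda(z^\sigma)=c_\sigma/\det\theta_\sigma$.

Powers of linear forms span the forms of degree $k$, so $\lambda(y^k)\ne0$ for some linear form $y$. By the first property, $y$ is not a combination of the $\Theta_a$. Therefore

$$A=\{z:\ \Theta z_W=0,\ \ y(z_W)=1,\ \ z_i=1\text{ on }F,\ \ z_i=0\text{ off }F\cup W\}$$

is nonempty. For $z\in A$, the vector $z_W$ has at least $k+1$ nonzero entries. So condition 1 of Lemma A.2 holds for $\Delta$.

If $\mathbf j\notin\Delta$, then on $A$ the monomial $z^{\mathbf j}$ is zero or equals $z^{\mathbf j\setminus F}$ with $\mathbf j\setminus F\notin K$. If condition 2 failed, we would have $1=\sum_\tau a_\tau z^\tau$ on $A$, with $\tau\subset W$, $\tau\notin K$ and $|\tau|\le k$. The form

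$$y^k-\sum_\tau a_\tau y^{k-|\tau|}z^\tau$$

would then vanish on $\ker\Theta$, and so lie in the ideal of the $\Theta_a$. Applying $\lambda$ would give $\lambda(y^k)=0$, a contradiction. $\square$

### A.3 Proof of Theorem 3.5

If $\Delta$ is linear, then $\mathcal T_{\ell+1}(\Delta)=\mathcal B(\Delta)$, so (a) follows from Theorem 3.2. The second case of (b) follows from Theorem 3.3.

Suppose now that the border sets have different sizes. Call two of them adjacent if they have the same size and differ by exchanging one element. The resulting graph is disconnected. Choose $W$ minimal such that the border sets contained in $W$ induce a disconnected graph. Split them into nonempty classes $\mathcal B_1,\mathcal B_2$ with no edge between them.

By minimality, $T_1\cup T_2=W$ whenever $T_1\in\mathcal B_1$ and $T_2\in\mathcal B_2$. Hence the nonempty sets

$$N_1=\bigcup_{T\in\mathcal B_1}(W\setminus T),\qquad N_2=\bigcup_{T\in\mathcal B_2}(W\setminus T)$$

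are disjoint. Any two border sets of size $|W|-1$ inside $W$ are adjacent. We may thus assume that $|W\setminus T|\ge2$ for every $T\in\mathcal B_1$.

Choose distinct numbers $a_i$, positive on $N_1$ and negative on $N_2$. Let $A$ be the line parametrized by $s\in\mathbb R$ with

$$z_i=s-a_i\ \text{ on }N_1\cup N_2,\qquad z_i=1\ \text{ on the rest of }W,\qquad z_i=0\ \text{ off }W.$$

At each point of $A$, at most one coordinate in $W$ vanishes, and some border set in $W$ avoids it. This is condition 1 of Lemma A.2.

Put $Q_m(s)=\prod_{i\in N_m}(s-a_i)$ for $m=1,2$. Let $\lambda(q)$ be the divided difference of $q/Q_2$ at the nodes $a_i$, $i\in N_1$. For a border set $T$, we have $\lambda(z^T)=0$ in each of the three possible cases.

- If $T\not\subset W$, then $z^T=0$ on $A$.
- If $T\in\mathcal B_2$, then $Q_1$ divides $z^T$, so $z^T$ vanishes at all the nodes.
- If $T\in\mathcal B_1$, then $z^T/Q_2$ is a polynomial of degree at most $|N_1|-2$.

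On the other hand, $1/Q_2$ is a nonempty product of functions $1/(s+|a_i|)$. Its $n$th derivative has strict sign $(-1)^n$ for $s>0$. The mean value theorem for divided differences gives $\lambda(1)\ne0$. This is condition 2, and Lemma A.2 applies. $\square$

### A.4 Proof of Theorem 3.6

If $G$ is not chordal, an induced cycle of length at least four gives $\ell_*\ge2$, and Theorem 3.3 applies. If $G$ is chordal, then $\Delta$ is linear [11], and Theorem 3.5(a) applies. It remains to prove the two statements about the constant.

**Upper bound.** A chordal graph has at most $p$ maximal cliques. They can be arranged in a tree in which the cliques containing any given feature form a subtree. Root this tree, and let $e^2$ be the sum of the non-edge scores.

For a non-root clique $K$, let $S_K$ be its intersection with its parent. Let $L_K$ consist of the features outside $S_K$ that occur in $K$ or in a descendant of $K$. No edge joins $L_K$ to a feature outside $L_K\cup S_K$. Thus

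$$\omega_K=\sum_{i\in L_K}D_if\,dx_i\qquad\text{satisfies}\qquad\|d_{S_K^c}\omega_K\|\le e .$$

Lemma A.1 gives $\omega_K=d_{S_K^c}h_K+\eta_K$ with $\|\eta_K\|\le e/\sqrt2$. At the root, put $h_K=f$, $L_K=[p]$ and $\eta_K=0$.

Let $f_K=h_K-\sum_{K'}h_{K'}$, where $K'$ runs over the children of $K$. Then $\sum_Kf_K=f$. A feature $i\notin K$ lies in $L_K$ exactly when it lies in $L_{K'}$ for some child, and that child is unique. So the terms $D_if$ cancel, and $d_{K^c}f_K$ is the restriction of $\sum_{K'}\eta_{K'}-\eta_K$.

By Lemma A.1, $f_K$ is within $\|\eta_K\|+\sum_{K'}\|\eta_{K'}\|$ of a function of $\mathbf x_K$. Summing over $K$ gives $\operatorname{Err}_P(f,\Delta)^{1/2}\le2(p-1)e/\sqrt2$.

**Lower bound.** Let $G$ be the path $1,\dots,9n$, and color each feature by its residue modulo $3$. For $a\le3n$ and $b>6n$ with $b-a\equiv2\pmod3$, consider the cycle $a,a+1,\dots,b,a$. There are $3n^2$ such cycles. Each runs through the three colors in cyclic order more than $n$ times.

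Let $\phi_{ij}$ count the cycles using the pair $\{i,j\}$, and let $\phi_i$ count those through $i$. Summing $\phi_{ij}$ over $j$ in either color other than that of $i$ gives $\phi_i$. Summing $\phi_i$ over any color gives the same number $w\ge3n^3$.

Mark one feature of each color, and let $m_i$ indicate the marked features. For $i,j,k$ of colors $0,1,2$, put

$$t_{ijk}=\phi_{ij}m_k+\phi_{jk}m_i+\phi_{ik}m_j-\phi_im_jm_k-\phi_jm_im_k-\phi_km_im_j+w\,m_im_jm_k .$$

The two-way margins of $t$ are the tables $\phi$. Let $f=\sum t_{ijk}x_ix_jx_k$.

Let $Z_0,Z_1,Z_2$ be independent $N(0,1/(3n))$ variables. Put $X_i=Z_{i\bmod3}+\delta Z_i'$, where $Z'$ is an independent standard Gaussian vector on the orthogonal complement of the color indicators. For $0<\delta\le1$, this law lies in $\mathcal P_1$.

At $\delta=0$ we have $f=wZ_0Z_1Z_2$. Also, $D_{\{i,j\}}f$ is $\phi_{ij}$ times the variable $Z_c$ of the third color, or zero if $i$ and $j$ share a color. The only non-edges with $\phi_{ij}\ne0$ are the $3n^2$ pairs $\{a,b\}$, where $\phi_{ab}=1$. The non-edge scores therefore have sum tending to $n$.

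Each edge misses a color, so $Z_0Z_1Z_2$ is orthogonal to the fitted model for every $\delta$. Hence

$$\liminf_{\delta\to0}\operatorname{Err}_P(f,\Delta)\ge\frac{w^2}{(3n)^3}\ge\frac{n^3}{3}.$$

The constant must be at least $n^2/3=p^2/243$. $\square$

### A.5 Proof of Theorem 3.7

**(a)** For $\mathbf j\in\mathcal B(\Delta)$, let $g_{\mathbf j}(\mathbf x_{\mathbf j})=\mathbb Ef(\mathbf x_{\mathbf j},\mathbf X_{\mathbf j^c})$. Put $u=f-\sum_{\mathbf j}g_{\mathbf j}$. By Theorem 3.5(a),

$$\operatorname{Err}_P(f,\Delta^+)\le\operatorname{Err}_P(u,\Delta)\le C\sum_{\mathbf j\in\mathcal B(\Delta)}\mathbb E\big(D_{\mathbf j}u(\mathbf X)\big)^2 .$$

Fix $\mathbf j$ and put $v=D_{\mathbf j}u$. No border set contains another, so $v=D_{\mathbf j}f-D_{\mathbf j}g_{\mathbf j}$. Hence

$$I(\mathbf j)=\int v^2\,d(P_{\mathbf j}\otimes P_{\mathbf j^c})\le B^2 .$$

Both $v$ and its first derivatives are bounded by $2B$.

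Partition $[0,1]^{\mathbf j}$ into $n^r$ equal cubes. Obtain $\mathbf X'$ from $\mathbf X$ by redrawing $\mathbf X_{\mathbf j}$ from $P_{\mathbf j}$ conditioned on its cube. Then $|v(\mathbf X)-v(\mathbf X')|\le2Br/n$.

On a cube $Q$ of positive mass, the density of $\mathbf X'$ with respect to $P_{\mathbf j}\otimes P_{\mathbf j^c}$ is $P(\mathbf X_{\mathbf j}\in Q\mid\mathbf x_{\mathbf j^c})/P_{\mathbf j}(Q)$. The square of this density has integral at most $1$ on each cube. Cauchy–Schwarz gives

$$\mathbb Ev(\mathbf X)^2\le2B\,\mathbb E|v(\mathbf X)|\le2B\Big(\frac{2Br}{n}+\sqrt{n^rI(\mathbf j)}\Big).$$

Take $n=\lceil(B^2/I(\mathbf j))^{1/(r+2)}\rceil$, or let $n\to\infty$ if $I(\mathbf j)=0$. This proves (a).

**(b)** Sections A.2 and A.3 give an affine space $A$ satisfying Lemma A.2 for $\Delta$ and $\mathcal B(\Delta)$. Call the extra feature $0$, and put

$$\Gamma=\{\mathbf j\subset\{0\}\cup[p]:\ \mathbf j\setminus\{0\}\in\Delta\}\cup\mathcal B(\Delta).$$

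The space $\{1\}\times A$ satisfies the lemma for $\Gamma$ and $\mathcal B(\Delta)$. Let $L$, $Z$, $\psi$ and $v_F$ be as in its proof, and denote the resulting polynomial by $h$.

For a univariate polynomial $g$, write $\bar x=(x_1+x_2+x_3)/3$ and define

$$(\mathcal Eg)(x_1,x_2,x_3)=\sum_{k\ge0,\ k\ne1}\frac{(-1)^k(1-k)}{k!}\,g^{(k)}(\bar x)\,\frac{\sum_{a=1}^3(x_a-\bar x)^k}{2^k+2(-1)^k}.$$

This is a symmetric polynomial. At $(t+3s,t,t)$, the last fraction equals $s^k$ and $\bar x=t+s$. Taylor's formula then gives

$$(\mathcal Eg)(t+3s,t,t)=g(t)+s\,g'(t).\tag{4}$$

Apply $\mathcal E$ to each of the variables $1,\dots,p$ of $h$, obtaining a polynomial $f$ in $3p+1$ variables. Let $\iota$ be the map that copies each of these coordinates three times. By (4), $f\circ\iota=h$.

A border set $\tilde{\mathbf j}$ of $\tilde\Delta$ consists of one copy of each member of some $\mathbf j\in\mathcal B(\Delta)$. Take $\mathbf u\in L$, and change the coordinates of $\iota\mathbf u$ in $\tilde{\mathbf j}$ by arbitrary amounts $3s_i$. By (4), the value of $f$ at the new point is $\prod_{i\in\mathbf j}(1+s_iD_i)\,h(\mathbf u)$. At every such point, (3) therefore gives

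$$D_{\tilde{\mathbf j}}f=3^{-|\mathbf j|}D_{\mathbf j}h(\mathbf u)=0.\tag{5}$$

Let $\mathbf X=\iota Z+\delta Z''$, where $Z''$ is independent of $Z$ and uniform on the ball of radius $1/4$ in $(\iota L)^\perp$. At $\delta=0$, the law $P_{\tilde{\mathbf j}}\otimes P_{\tilde{\mathbf j}^c}$ is concentrated on the points covered by (5). By continuity, $I(\tilde{\mathbf j})\to0$.

Finally, the originals of any set in $\tilde\Delta^+$ form a member $F$ of $\Gamma$, and $\iota v_F$ vanishes on that set. Thus $\psi(Z)$ is orthogonal to the fitted model, as in Lemma A.2. Since $f(\mathbf X)\to h(Z)$ in $L^2$, we obtain $\mathbb Ef^2\to1$ and $\liminf\operatorname{Err}_{P_\delta}(f,\tilde\Delta^+)\ge1-\varepsilon$. $\square$
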